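# When the Candidate Opens Its Own Cluster: The Exponential Sample Complexity of Conformal Nonparametric Bayes

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal nonparametric Bayes (CNB) scores a candidate outcome with a Dirichlet process mixture that has been fitted to the candidate itself. The candidate can therefore open a new cluster and be scored by that cluster. We ask how many observations are needed before this stops mattering. The answer is exponential in the dimension, even when the model is correct. For a scalar outcome, $d$ features and the joint Gaussian kernel with a Normal-Inverse-Wishart base measure, we find a sharp threshold at $n=(e/2)^{d/2}$, whatever the fixed hyperparameters. Below it, the CNB set is at least $d^{1-o(1)}$ times as long as the oracle interval, which is worse than ignoring the features. Above it, the set approaches the oracle interval. For vector outcomes, we prove an exponential lower bound for a general class of product kernels. Deleting each point before scoring it removes the problem.

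## 1 Introduction

Given a sample $Z_{1:n}$, $Z_i=(X_i,Y_i)$, and a new feature $X_{n+1}$, conformal prediction returns a set with
$$\mathbb P(Y_{n+1}\in C_\alpha(X_{n+1}))\ge 1-\alpha$$
whenever the data are exchangeable (Vovk et al., 2005). The size of the set depends on the conformity score. Anonymous (n.d.) proposes CNB, whose score is the posterior predictive density of a Dirichlet process mixture model (DPMM). Its efficiency is justified by the optimality theorem of Hoff (2023) and by an argument with $n\to\infty$ in fixed dimension.

Hoff's theorem concerns a score that deletes each point before evaluating it. CNB, like the method of Fong & Holmes (2021), keeps the point in. One observation hardly moves a low-dimensional parametric posterior, so the distinction seems minor. In a DPMM, however, a candidate that fits no existing cluster receives a cluster of its own. This raises a question: *how much data does it take to outvote that cluster?*

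**Contributions:** We answer this question on the exponential scale for the joint Gaussian model recommended for CNB (Theorem 1). We show that the exponential cost also arises for general kernels (Theorem 2). As a benchmark, we check that the deleted score has no such cost in either setting (Proposition 3). In the Gaussian model, deleting one point lowers the required sample size from $(e/2)^{d/2}$ to any $n\gg d$.

## 2 Preliminaries

### 2.1 Full conformal inference

Write $x=X_{n+1}$. For a candidate $y$, put $Z_{n+1}=z=(x,y)$ and compute scores $\sigma_{1:n+1}$ symmetrically from $Z_{1:n+1}$. The prediction set is
$$C_\alpha=\{y:r(y)>\alpha\},\qquad r(y)=\frac1{n+1}\sum_{i=1}^{n+1}\mathbb 1(\sigma_i\le\sigma_{n+1}).$$
We write $\mathcal V$ for Lebesgue measure.

### 2.2 Two versions of conformal Bayes

Let $p(\cdot\mid Z_{1:n+1})$ be the predictive density of one further observation. The in-sample and deleted scores are
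$$\sigma_i=p(Y_i\mid X_i,Z_{1:n+1})=\frac{p(Z_i\mid Z_{1:n+1})}{p(X_i\mid Z_{1:n+1})},\qquad \sigma_i^{\rm del}=p(Y_i\mid X_i,Z_{1:n+1}\setminus Z_i).\tag{1}$$
Under a DPMM we denote their sets by $C^{\rm CNB}_\alpha$ and $C_\alpha^{\rm del}$.

Equation 9 of Anonymous (n.d.) also writes $\sigma_i$ as a mixture of conditional kernels with weights that do not depend on $X_i$. That expression equals (1) when the features are not modeled, as in Theorem 2. For a joint kernel the predictive weights depend on $X_i$ (Müller et al., 1996), and Theorem 1 concerns the predictive density (1).

### 2.3 Dirichlet process mixture models

The model is
$$Z_i\mid\theta_i\sim K_{\theta_i},\qquad \theta_i\mid P\sim P,\qquad P\sim{\rm DP}(a,H).\tag{2}$$
We factor the kernel as $K_\theta(z)=K_\theta(x)f_\theta(y\mid x)$. A *configuration* $\theta_{1:n}$ partitions the indices into *blocks*, each sharing one *atom*. Given the partition, the atoms are independent draws from $H$. For points or features $u_j$, write
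$$h(u_1,\dots,u_l)=\int\prod_jK_\theta(u_j)\,H(d\theta),\qquad h(u'\mid u)=\frac{h(u,u')}{h(u)}.$$

### 2.4 Related works

Both in-sample and deleted scores appear in Vovk et al. (2005), and it is well known that in-sample scores can overfit. Fong & Holmes (2021) and Deliu & Liseo (2025) note their degeneracy for exact interpolators, such as noiseless Gaussian processes. In contrast, the two scores in (1) give identical sets in the conjugate normal model (Bersson & Hoff, 2024) and the binomial model (Deliu & Liseo, 2025). Murao Watson et al. (2026) also distinguish the two constructions. We know of no earlier separation of their sample complexities.

Other difficulties of high-dimensional mixtures are known. Features can dominate the partition of a joint DPMM (Wade et al., 2014). For fixed $n$ and $d\to\infty$, the posterior partition can collapse (Chandra et al., 2023). Those are defects of the posterior. In our setting the posterior is the true conditional law and recovers every large cluster, so the failure comes from the score.

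### 2.5 Problem setup

All probabilities refer to data drawn from (2), with the same prior that defines the score. We let $d\to\infty$ and $n=n(d)\to\infty$, with $a$ and $\alpha\in(0,1)$ fixed. We ask three questions.

(i) At what sample size does CNB reach the oracle length?

(ii) Is the obstruction special to Gaussian kernels?

(iii) Does it persist for the deleted score?

## 3 The Self-Cluster Effect in CNB

### 3.1 The scores as ratios

Let $E_n$ integrate $\theta_{1:n}$ against its posterior given $Z_{1:n}$. Put $M=n+a$ and
$$\Lambda=aH+\sum_{j\le n}\delta_{\theta_j},\qquad F(u)=\int K_\theta(u)\,d\Lambda,\qquad F(u,u')=\int K_\theta(u)K_\theta(u')\,d\Lambda .$$
Two steps of the Pólya urn show that the next two observations have predictive density $\Gamma/(M(M+1))$, where $\Gamma(u,u')=E_n[F(u)F(u')+F(u,u')]$. Hence
$$\sigma_i=\Gamma(z,Z_i)\big/\Gamma(z,X_i),\qquad i=1,\dots,n+1.\tag{3}$$

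The term $ah(z,z)$ in $\Gamma(z,z)$ represents the candidate scored by its own cluster. Informally, when $y$ is far from the regression surface, this cluster has weight $h(x\mid x)$ at the feature $x$. The true cluster has weight about $nK_\theta(x)$. The first density has been fitted to $x$ and is exponentially larger than $K_\theta(x)$, so it prevails unless $n$ is exponential too.

### 3.2 The choices of kernel

**1. Joint Gaussian model.** Here $X\in\mathbb R^d$, $Y\in\mathbb R$ and $K_\theta=\mathcal N(\mu,\Sigma)$. Under $H$,
$$\Sigma^{-1}\sim{\rm Wishart}_{d+1}(\nu,\Psi^{-1}),\qquad \mu\mid\Sigma\sim\mathcal N(\mu_0,\Sigma/\kappa),\qquad \nu=d+k,$$
where $\kappa>0$ and the integer $k\ge1$ are fixed.

Both conformal sets are equivariant under affine maps that send features to features. We therefore use coordinates in which $\mu_0=0$ and $\Psi=\nu I$. Write $f_\theta(\cdot\mid x)=\mathcal N(\mu_\theta(x),v_\theta)$. The oracle knows the test point's atom $\theta$ and reports
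$$C_\alpha^*=\mu_\theta(x)\pm\Phi^{-1}(1-\alpha/2)\sqrt{v_\theta}.$$
Since $v_\theta\to1$ in probability, its length tends to a constant. CNB searches a bounded range of candidates, and we take $\mathcal Y=[-d^2,d^2]$. The outcomes themselves are of order $\sqrt d$.

**2. Product model.** Here there are no features, $Y\in\mathbb R^d$, and
$$K_\theta(y)=\prod_{l=1}^dq(y_l;\vartheta_l),\qquad H=H_0^{\otimes d}.$$
We assume that $q$ is positive, uniformly bounded and continuous in $y$, and that $q(\cdot;\vartheta)$ is not $H_0$-almost surely one fixed density. Let $\mathsf H$ be the differential entropy of one coordinate of $Y$, assumed finite. Let $\mathsf H_*<\mathsf H$ be its conditional entropy given $\vartheta$.

## 4 Theoretical Results

**Theorem 1 (Sharp sample-size threshold of CNB)** *Consider the joint Gaussian model with $d^{10}\le n\le e^{d/3}$. Put $n_*=(e/2)^{d/2}\approx e^{0.153d}$ and fix $\varepsilon>0$.*

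*(i) If $n\le n_*^{1-\varepsilon}$ and $\alpha<2\Phi(-\sqrt{\log2})\approx0.405$, then*
$$\mathbb P\Big(\mathcal V(C_\alpha^{\rm CNB}\cap\mathcal Y)\ge d/\log^8d\Big)\to1 .$$

*(ii) If $n\ge n_*^{1+\varepsilon}$, then for every $\alpha$,*
$$\mathcal V\big((C_\alpha^{\rm CNB}\cap\mathcal Y)\,\triangle\,C^*_\alpha\big)\to0\quad\text{in probability.}$$

The threshold does not depend on $a,\kappa,k,\mu_0$ or $\Psi$. An interval between two sample quantiles of $Y_{1:n}$ has length $O_P(\sqrt d)$. Thus, below the threshold, CNB is far longer than a method that discards the features.

The proof shows that almost all training scores already equal their oracle values, up to a factor $1+o(1)$, on both sides of the threshold. The excess length consists of remote candidates that essentially never occur, so a check of empirical coverage would not reveal it.

**Theorem 2 (CNB retains the prior predictive)** *In every product model there is $c>0$ such that the following holds when $n\le e^{cd}$. If $Y'\sim h$ is independent of the data, then its CNB rank satisfies $r(Y')\to1$ in probability. Consequently,*
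$$\int_{C_\alpha^{\rm CNB}}h(y)\,dy\to1\ \text{ in probability},\qquad \mathcal V(C_\alpha^{\rm CNB})\ge e^{d(\mathsf H-o_P(1))}.$$

A point from an unseen cluster is therefore judged more conforming than almost every observed point. The volume $e^{d\mathsf H}$ is what a Bayesian would report before seeing any data.

**Proposition 3 (The deleted score as a benchmark)** *(i) In the joint Gaussian model, $\mathcal V(C^{\rm del}_\alpha\triangle C_\alpha^*)\to0$ in probability whenever $n/d\to\infty$.*

*(ii) In the product model, $\mathcal V(C_\alpha^{\rm del})\le e^{d(\mathsf H_*+o_P(1))}$, however slowly $n$ grows.*

In the range of Theorem 2, the volume ratio of the two sets is thus at least $e^{d(\mathsf H-\mathsf H_*-o_P(1))}$. The exponent is the mutual information between an observation and its atom.

## 5 Discussion

The optimality of deleted conformal Bayes does not carry over to the in-sample score, even approximately, when the model can create clusters. This is compatible with asymptotic efficiency in fixed dimension, but that limit can take exponentially many observations to appear. The deleted score avoids the effect. Split CNB also cannot have it, since the candidate is never fitted.

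The results have limitations. They concern exact scores, not Monte Carlo approximations, and they are asymptotic. Theorem 1 is proved only for $d^{10}\le n\le e^{d/3}$, and part (ii) only within $\mathcal Y$. Part (i) holds a fortiori for the unrestricted set. We have not determined the best constant in Theorem 2.

## References

Anonymous. CNB: A Bayesian nonparametric approach to optimal conformal prediction. Manuscript under review, n.d.

K. Ashouritaklimi, S. Cortinovis, and F. Caron. Robust Bayes-assisted conformal prediction. arXiv:2607.04236, 2026.

R. F. Barber, E. J. Candès, A. Ramdas, and R. J. Tibshirani. Predictive inference with the jackknife+. *Annals of Statistics*, 2021.

E. Bersson and P. Hoff. Optimal conformal prediction for small areas. *Journal of Survey Statistics and Methodology*, 2024.

S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.

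N. K. Chandra, A. Canale, and D. B. Dunson. Escaping the curse of dimensionality in Bayesian model-based clustering. *JMLR*, 2023.

N. Deliu and B. Liseo. The interplay between Bayesian inference and conformal prediction. arXiv:2510.26930, 2025.

D. Donoho and R. Liu. The "automatic" robustness of minimum distance functionals. *Annals of Statistics*, 1988.

E. Fong and C. Holmes. Conformal Bayesian computation. *NeurIPS*, 2021.

P. Hoff. Bayes-optimal prediction with frequentist coverage control. *Bernoulli*, 2023.

P. Müller, A. Erkanli, and M. West. Bayesian curve fitting using multivariate normal mixtures. *Biometrika*, 1996.

L. Murao Watson, R. Baptista, R. V. Craiu, and J. Speagle. Conformal predictive recognition for goodness of fit. arXiv:2612.04605, 2026.

S. Sra. Positive definite matrices and the S-divergence. *Proceedings of the AMS*, 2016.

V. Vovk, A. Gammerman, and G. Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.

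S. Wade, D. B. Dunson, S. Petrone, and L. Trippa. Improving prediction from Dirichlet process mixtures via enrichment. *JMLR*, 2014.

## A Additional Definitions and Results

This appendix works in the setting of Theorem 1. "Whp" means with probability tending to one. Error terms are uniform in $i$, in $y$ and in the posterior draw. True atoms carry a star, and $K_*,f_*$ belong to $\theta^*_{n+1}$. We write $K_S$ for the kernel of a block $S$, and put
$$\tau=e^{-d^{1.5}},\qquad\zeta=d^{-d/4}.$$

Posterior consistency alone would not suffice, because (3) can amplify exponentially unlikely configurations. We control large blocks by a deterministic matching lemma and small blocks by a change of measure.

### A.1 Conjugate formulas

Let $\rho=\kappa/(\kappa+1)$ and $\rho_1=(\kappa+1)/(\kappa+2)$. Under $H$, the matrix $\nu\Sigma_{xx}^{-1}$ is standard Wishart with $\nu-1$ degrees of freedom, and $v_\theta\sim\nu/\chi^2_\nu$. The parameters of $K_\theta(x)$ and of $f_\theta$ are independent, so $h(x'\mid z)=h(x'\mid x)$.

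One observation, and a second feature from the block of $x$, have the Student laws
$$Z\sim\frac{\mathcal N(0,\nu I/\rho)}{\sqrt{\chi_k^2}},\qquad X'\mid x\sim\frac x{\kappa+1}+\frac{\mathcal N(0,\Psi_x/\rho_1)}{\sqrt{\chi^2_{k+1}}},\qquad\Psi_x=\nu I+\rho xx^\top.\tag{4}$$
In particular, $|x|/d$ has a limit law on $(0,\infty)$. With $w=x'-x/(\kappa+1)$, Stirling's formula gives
$$\begin{aligned}
h(z)&=d^{O(1)}\big(\tfrac{\rho}{2\pi e}\big)^{d/2}(1+\rho|z|^2/\nu)^{-(\nu+1)/2},\\
h(x')&=d^{O(1)}\big(\tfrac{\rho}{2\pi e}\big)^{d/2}(1+\rho|x'|^2/\nu)^{-\nu/2},\\
h(x'\mid x)&=d^{O(1)}\big(\tfrac{\rho_1}{2\pi e}\big)^{d/2}(1+\rho|x|^2/\nu)^{-1/2}(1+\rho_1w^\top\Psi_x^{-1}w)^{-(\nu+1)/2}.
\end{aligned}\tag{5}$$
The factors $d^{O(1)}$ do not depend on the arguments. Whp, therefore, $h(x)\le\zeta$ and $\min_{y\in\mathcal Y}h(z)\ge e^{-Cd\log d}$. Moreover,
$$\operatorname{dist}(x',\mathbb Rx)^2\ge d^{1.6}\quad\Longrightarrow\quad h(x')\le\zeta\ \text{ and }\ h(x'\mid x)\le\zeta.\tag{6}$$

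Put $g=h(x\mid x)$. At $x'=x$ we have $w^\top\Psi_x^{-1}w\to\rho$. Since $\rho_1/(1+\rho_1\rho)=1/2$ for every $\kappa$, it follows that $g=(4\pi e)^{-d/2}e^{o_P(d)}$. Bartlett's decomposition gives $\log\det\Sigma_{xx}^{-1}=-d+o_P(d)$, so $K_*(x)=(2\pi e^2)^{-d/2}e^{o_P(d)}$. Thus
$$g/K_*(x)=n_*\,e^{o_P(d)}.\tag{7}$$

Finally, under $H$ conditioned on $z$ and on any further features,
$$v_\theta\sim\frac{\nu+\rho|z|^2}{\nu+\rho|x|^2}\cdot\frac\nu{\chi^2_{\nu+1}}.\tag{8}$$
Since $f_\theta\le(2\pi v_\theta)^{-1/2}$, we obtain $h(z')\le h(x')$ and $h(z,z')\le h(z,x')$ for every $z'=(x',y')$.

### A.2 Large blocks

We use two published results.

First, $\delta(\Sigma,\Sigma')=\{\log\det\frac{\Sigma+\Sigma'}2-\frac12\log\det(\Sigma\Sigma')\}^{1/2}$ is a metric on positive definite matrices (Sra, 2016). It is invariant under inversion and common scaling. Gaussian densities with these covariances satisfy $\int\sqrt{KK'}\le e^{-\delta^2/2}$.

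Second, let $N(Q)$ count how many of $m$ independent draws from $K$ lie in $Q$, where $Q$ ranges over a class of VC dimension $V$. The relative deviation inequalities (Boucheron et al., 2005, Theorem 5.1) imply that, with probability at least $1-2\gamma$,
$$\sup_Q\big|\sqrt{N(Q)}-\sqrt{mK(Q)}\big|\le2\sqrt{V\log(2m+1)+\log(4/\gamma)}.$$

Call a configuration *regular* for $Z_{1:n}$ if it satisfies the following conditions.

- (R1) It has at most $d^2$ blocks.
- (R2) Every atom has $\sup_{x'}K_\theta(x')\le1$ and $v_\theta\ge1/d$.
- (R3) The covariances of distinct atoms satisfy $\delta^2\ge0.68d$.
- (R4) For every block $S$ and every set $Q$ defined by a quadratic inequality, $|\sqrt{N_S(Q)}-\sqrt{|S|K_S(Q)}|\le d^2$, where $N_S(Q)=\#\{j\in S:Z_j\in Q\}$.

Write $E^r[\psi]=E_n[\psi\,\mathbb 1(\text{regular})]$.

**Lemma 4** *The true configuration is regular with probability at least $1-e^{-cd^{1.6}}$. Whp, $E^r[1]\ge1-\tau$, and replacing $E_n$ by $E^r$ changes $\Gamma$ by at most $\tau$ everywhere.*

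*Proof.* The number of blocks is a sum of independent Bernoulli variables with mean $O(d)$, so a Chernoff bound handles (R1). For the other conditions, fix the partition and take a union bound over at most $n^2\le e^d$ blocks and pairs.

Condition (R2) follows from $\det W\le(\operatorname{tr}W/d)^d$ and chi-square tail bounds. Condition (R4) follows by taking $V=O(d^2)$ and $\gamma=e^{-d^2}$ above. These failures have probability at most $e^{-cd^2}$.

For (R3), let $W,W'$ be independent standard ${\rm Wishart}_{d+1}(\nu)$ matrices. Then $W+W'$ is ${\rm Wishart}_{d+1}(2\nu)$. Each determinant is a product of independent chi-squares, and
$$\mathbb E(\chi_p^2)^s\le(p+2s)^s,\qquad\mathbb E(\chi_p^2)^{-s}\le(p-2s)^{-s}\quad(p>2s).$$
Apply Markov's inequality with $s=\lceil d^{0.6}\rceil$. Outside probability $e^{-cd^{1.6}}$,
$$\log\det W,\ \log\det W'\le d\log d-0.999d,\qquad\log\det(W+W')\ge d\log d+(2\log2-1.001)d.$$
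Hence $\delta^2\ge(\log2-0.003)d\ge0.68d$.

The integrand of $\Gamma$ is at most $(M+1)^2U^2$, where $U=1\vee\max_j\sup_uK_{\theta_j}(u)$ satisfies $\mathbb EU^4\le e^{Cd}$. The last claims follow from the Cauchy–Schwarz and Markov inequalities. ∎

Call a block *large* if it has at least $d^9$ points, and *small* otherwise.

**Lemma 5** *Take two regular configurations for the same data. Each large block $S$ of either one has a partner $S'$ in the other, with $|S\triangle S'|=O(|S|/d^2)$ and*
$$K_{S'}(u)=(1+o(1))K_S(u)+O(e^{-d^{1.6}/3})$$
*uniformly over points and features $u$.*

*Proof.* Let $S,T$ be blocks of different configurations, and put $Q=\{|S|K_S\le|T|K_T\}$. By (R4),
$$|S\cap T|\le N_S(Q)+N_T(Q^c)\le2\int\min(|S|K_S,|T|K_T)+4d^4\le2\sqrt{|S||T|}\,e^{-\delta(S,T)^2/2}+4d^4.$$
Whenever $|S\cap T|\ge8d^4$, it follows that
$$\delta(S,T)^2\le\log\big(16|S||T|/|S\cap T|^2\big).\tag{9}$$

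Suppose $|S|\ge d^9/2$. Let $S'$ be the block of the other configuration that overlaps $S$ most. Let $S''$ be the block of the first configuration that overlaps $S'$ most. By (R1), these overlaps are at least $|S|/d^2$ and $|S'|/d^2\ge|S|/d^4$. So (9) gives
$$\delta(S,S')^2\le\log\frac{16d^4|S'|}{|S|},\qquad\delta(S',S'')^2\le\log\frac{16d^4|S''|}{|S'|}.$$
The triangle inequality yields $\delta(S,S'')^2\le2\log n+O(\log d)<0.68d$. By (R3), $S''=S$. Therefore $|S'|\le d^2|S|$ and $\delta(S,S')^2=O(\log d)$.

If another block $T\ne S'$ had $|T\cap S|\ge|S|/d^4$, then (9) would give $\delta(T,S')^2\le2\log n+O(\log d)$, contradicting (R3). Hence $|S\setminus S'|\le|S|/d^2$. When $S$ is large, the same argument applies to $S'$ and gives $|S'\setminus S|\le|S'|/d^2$.

The total variation distance between two Gaussians is attained on a quadratic set. By (R4), it is therefore $O(d^{-2})$ for $K_S$ and $K_{S'}$. Standardize $K_S$ to $\mathcal N(0,I)$. One-dimensional projections then show that $|\mu'|+\|\Sigma'-I\|_{\rm op}=O(d^{-2})$, so
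$$|\log(K_{S'}/K_S)(u)|=O\big(d^{-2}(d+|u|^2)\big).$$
This is $o(1)$ when $|u|^2\le d^{1.6}$. Otherwise, (R2) bounds both densities, in the original coordinates, by $e^{-d^{1.6}/3}$. The same reasoning applies to the feature marginals. ∎

Let $m_i$ be the number of training points with atom $\theta_i^*$. Call $i\le n$ *typical* if it satisfies the following conditions.

- (T1) $m_i\ge n/\sqrt d$.
- (T2) $K_{\theta_i^*}(X_i)\ge e^{-2d}$.
- (T3) $K_\theta(X_i)\le e^{-d^{1.6}}$ for every other true atom $\theta$.
- (T4) $K_{\theta_i^*}(Z_i)\ge e^{-2d}$ and $\operatorname{dist}(X_i,\mathbb Rx)^2\ge d^{1.6}$.

Each index is typical whp, and (T1)–(T3) hold whp for $i=n+1$. Indeed, $m_i/n$ has a ${\rm Beta}(1,a)$ limit. Conditions (T2) and (T4) follow from (4) and the calculation before (7). For (T3), the Mahalanobis distance of $X_i$ from an independent atom is at least
$$|X_i|\sqrt{\chi^2_{\nu-1}/\nu}-\sqrt{\chi_d^2/\kappa}.$$
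Given $|X_i|^2\ge d^{1.7}$, this exceeds $|X_i|/2$ outside probability $e^{-cd}$. Now use (R1) and (R2). By Markov's inequality, all but $o_P(n)$ indices are typical.

Split $F=b+s$, in both its one-argument and two-argument forms. Here $b$ collects the large blocks, and $s$ collects the small blocks together with $aH$. Lemma 5 and (T1)–(T3) give, whp and for every regular configuration,
$$b(u)=(1+o(1))\,m_iK_{\theta_i^*}(u)+O(\tau),\qquad u\in\{X_i,Z_i\}.\tag{10}$$
This holds for typical $i$, and for $i=n+1$ with any candidate $y$.

### A.3 Small blocks

Let $\mathcal B$ be the event that the test point belongs to a large true block. Given a partition of $\{1,\dots,n+1\}$ in $\mathcal B$, the atoms of the small blocks are independent of $x$. The next lemma lets us use this independence under the posterior.

**Lemma 6** *Let $\psi\ge0$ be a function of $(\theta_{1:n},Z_{1:n},x)$, and let $\psi^*$ be its value at the true configuration. Then*
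$$E^r[\psi]=O_P\big(\mathbb E[\psi^*\,\mathbb 1(\text{regular})\,\mathbb 1_{\mathcal B}]\big).$$

*Proof.* Put $\bar F=E_nF$. Given $Z_{1:n}$, the feature $x$ has density $\bar F/M$. Given also the true configuration, it has density $F^*/M$, of which $b^*/M$ corresponds to $\mathcal B$. Therefore
$$\mathbb E\,\frac{E^r[\psi\,b(x)]}{\bar F(x)}=\mathbb E[\psi^*\mathbb 1(\text{regular})\mathbb 1_{\mathcal B}],\qquad\mathbb E\,\frac{\bar F(x)}{F^*(x)}=1.$$
Whp, $F^*(x)=(1+o(1))m_{n+1}K_*(x)$. By (10), every regular configuration then has $b(x)\ge F^*(x)/2$. Apply Markov's inequality to both identities. ∎

We now separate the terms in which one small cluster explains both arguments. Define
$$s^\circ(z,u)=s(z)s(u)-\sum_{S\text{ small}}|S|^2K_S(z)K_S(u),$$
$$\lambda(d\theta)=K_\theta(x)^2\,E^r\Big[aH+\sum_{S\text{ small}}|S|(|S|+1)\delta_{\theta_S}\Big](d\theta),\qquad\lambda_0(d\theta)=K_\theta(x)^2H(d\theta),$$
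$$A(y)=\int f_\theta(y\mid x)^2d\lambda,\qquad B(y)=\int f_\theta(y\mid x)\,d\lambda,\qquad B_0(y)=\int f_\theta(y\mid x)\,d\lambda_0=g\,h(z).$$
Then $E^r[s(z)s(u)+s(z,u)-s^\circ(z,u)]$ equals $A(y)$ for $u=z$ and $B(y)$ for $u=x$. Whp, $B\ge aB_0/2$.

On a regular configuration the weights $|S|(|S|+1)$ sum to at most $d^{20}$. For any $\phi(\theta,x)\ge0$, Lemma 6 applied to the ratio of the two integrals gives
$$\int\phi\,d\lambda=O_P(d^{20})\int\phi\,d\lambda_0.\tag{11}$$
This bound, and the same argument for $s(z)$, show that whp
$$\int_{\mathcal Y}\frac{B}{B_0}\,dy\le d^{23},\qquad\int_{\mathcal Y}\frac{E^r[s(z)]}{h(z)}\,dy\le d^{23}.\tag{12}$$

**Lemma 7** *Put*
$$R_i(y)=E^r\Big[s(X_i)+\frac{s(z)s(X_i)+s(z,X_i)}{h(z)}\Big]\quad(i\le n),\qquad R_{n+1}(y)=E^r\Big[s(x)+\frac{s^\circ(z,x)}{h(z)}\Big].$$
*Whp, outside a subset of $\mathcal Y$ of length $o(1)$, we have $R_i(y)\le d^{-d/10}$ for all typical $i$ and for $i=n+1$.*

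*Proof.* Let $i\le n$, and multiply the integrand of $R_i$ by $b(X_i)$. The result is a combination, with total weight $O(M^3)$, of products
$$K_\beta(X_i)\,K_\gamma(X_i)\,\frac{K_{\gamma'}(z)}{h(z)}.$$
Here $\beta$ is the atom of a large block. Each of $\gamma,\gamma'$ is the atom of a small block or a fresh draw from $H$. They may coincide, and the last factor may be absent.

Condition on a true partition in $\mathcal B$. We bound the mean of each product on the event that the configuration is regular and $\operatorname{dist}(X_i,\mathbb Rx)^2\ge d^{1.6}$. There are two cases.

- If $\gamma\ne\theta_i$, use (R2) to drop $K_\beta(X_i)$, then drop the regularity indicator and integrate out $\gamma$. This produces $h(X_i)$ when $\gamma'\ne\gamma$. When $\gamma'=\gamma$, it absorbs the last factor and produces $h(X_i\mid x)$.
- If $\gamma=\theta_i$, drop $K_\gamma(X_i)$ in the same way. Given $(x,X_i,\gamma')$, the atom $\beta$ has law $H$ or $H(\cdot\mid x)$. Integrating it out produces $h(X_i)$ or $h(X_i\mid x)$.

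By (6), the factor produced is at most $\zeta$. Any remaining factor $K_{\gamma'}(z)/h(z)$ has mean one, because $\gamma'$ is independent of $x$.

For typical $i$, (10) gives $b(X_i)\ge e^{-2d}$. Sum over $i$, integrate over $y$ and apply Lemma 6 once. This yields
$$\sum_{i\text{ typical}}\int_{\mathcal Y}R_i\,dy=O_P(e^{Cd}\zeta).$$
For $i=n+1$, independence and Lemma 6 give $\int_{\mathcal Y}R_{n+1}\,dy=O_P(d^2M^2)\,h(x)$. Both quantities are at most $d^{-d/5}$ whp. Markov's inequality in $y$ finishes the proof. ∎

### A.4 Expansion of the scores

Let $\varphi$ be the standard normal density, and let $G$ be the distribution function of $\varphi(\xi)$ for $\xi\sim\mathcal N(0,1)$. It is continuous, and strictly increasing on $[0,\varphi(0)]$. It equals $\alpha$ at $t_\alpha=\varphi(\Phi^{-1}(1-\alpha/2))$. Put
$$L(y)=E^r[F(z)],\qquad\omega(y)=L(y)\,m_{n+1}K_*(x).$$

**Lemma 8** *Whp, outside a subset of $\mathcal Y$ of length $o(1)$,*
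$$r(y)=G(\sigma_{n+1})+o(1),\qquad\sigma_{n+1}=\frac{\omega(y)\{f_*(y\mid x)+o(1)\}+A(y)}{(1+o(1))\,\omega(y)+B(y)}.\tag{13}$$

*Proof.* We have $L\ge ah(z)/2\ge e^{-Cd\log d}$, so $\tau=o(Le^{-2d})$. By (10), $b(z)\le2L$ for every regular configuration. Lemma 4 gives
$$\Gamma(z,u)=E^r[F(z)b(u)+b(z,u)]+E^r[b(z)s(u)+s(z)s(u)+s(z,u)]+O(\tau).$$
Since $b(z,u)\le b(z)b(u)/d^9$, equation (10) shows that for $u\in\{X_i,Z_i\}$ the first expectation is
$$(1+o(1))\,L\,m_iK_{\theta_i^*}(u)+O(L\tau).$$

For typical $i$, the second expectation is $O(LR_i)$ at $u=X_i$. By (R2) and the bounds after (8), it is $O(\sqrt d\,LR_i)$ at $u=Z_i$. Both are negligible by Lemma 7. Thus (3) gives
$$\sigma_i=(1+o(1))f_{\theta_i^*}(Y_i\mid X_i).$$
The density on the right equals $\varphi(\xi_i)/\sqrt{v_{\theta_i^*}}$, with independent standard normal $\xi_i$. The empirical distribution function of these values converges uniformly to $G$ in probability. This proves the first formula.

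For $i=n+1$, the second expectation is $B+O(LR_{n+1})$ at $u=x$. It is $A+O(\sqrt d\,LR_{n+1})$ at $u=z$. This proves the second formula. ∎

## B Proofs of the Main Results

### Proof of Theorem 1

By (12), we may discard a further set of length $o(1)$ and assume that
$$B(y)\le d^{24}g\,h(z),\qquad E^r[s(z)]\le d^{24}h(z).\tag{14}$$

*Part (ii).* By (7), (14) and $L\ge ah(z)/2$,
$$\frac B\omega\le\frac{2d^{24}g}{a\,m_{n+1}K_*(x)}=\frac{n_*}n\,e^{o_P(d)}.$$
This is exponentially small, and $A\le\sqrt d\,B$. So (13) gives $r(y)=G(f_*(y\mid x))+o(1)$ outside a set of length $o(1)$.

The density $f_*$ is normal with variance tending to one. The set where it lies within $o(1)$ of $t_\alpha$ has vanishing length, and so does $\{f_*>t_\alpha\}\triangle C_\alpha^*$. This proves (ii).

*Part (i), step 1: remote candidates score themselves.* Let $J=[d/\log^4d,\ 2d/\log^4d]$. The true regression mean at $x$ is $O_P(\sqrt d)$, so whp $K_*(z)\le e^{-d^{1.9}}$ on $J$. By (10) and (14), $L\le2d^{24}h(z)$ there. Since $B\ge agh(z)/2$,
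$$\frac\omega B\le\frac n{n_*}\,e^{o_P(d)}\to0.$$
Hence $\sigma_{n+1}\ge(1-o(1))A/B-o(1)$ on $J$, outside a set of length $o(1)$.

The condition on $\alpha$ says exactly that $t_\alpha<(4\pi)^{-1/2}$. Fix $\eta\in(0,1/2)$ and $t$ with
$$t_\alpha<t<c_\eta:=(4\pi(1+\eta))^{-1/2}.$$
By Lemma 8, it suffices to show that $A/B\ge t-o(1)$ on a subset of $J$ of length at least $cd/\log^7d$.

*Step 2: restricting the variances.* Let $\tilde A,\tilde B$ be the integrals $A,B$ restricted to $|v_\theta-1|\le\eta$. Whp, $|x|^2\ge d^2/\sqrt{\log d}$. Then, for $y\in J$, the law (8) gives probability at most $e^{-cd}$ to $|v_\theta-1|>\eta$. By (11), whp
$$\int_J\frac{B-\tilde B}{B_0}\,dy\le e^{-c'd}.\tag{15}$$
Thus $B=(1+o(1))\tilde B$ outside a set of length $o(1)$. As $A\ge\tilde A$, it remains to find many $y$ with $\tilde A\ge t\tilde B$.

*Step 3: a window argument.* Let $N=\lceil\log^2d\rceil$. Pack $J$ with at least $cd/\log^7d$ disjoint windows of length $4N\log d$. In one window, take concentric intervals $I_1\subset\dots\subset I_N$, where $I_j$ has length $4j\log d$.

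By (5), $|(\log B_0)'(y)|\le(\nu+1)|y|/|x|^2$. So $B_0$ is constant on the window up to a factor $1+o(1)$. Equations (12) and (15), with $B\ge aB_0/2$, give $\int_{I_N}\tilde B\le d^{24}\int_{I_1}\tilde B$. Some consecutive pair $I=I_j$, $I'=I_{j+1}$ therefore satisfies
$$\int_{I'}\tilde B\le d^{24/(N-1)}\int_I\tilde B=(1+o(1))\int_I\tilde B.\tag{16}$$

Let $f$ be a normal density with variance in $[1-\eta,1+\eta]$. If its mean is within $\log d$ of $I$, then $\int_{I'}f^2\ge c_\eta-o(1)$. Otherwise, shifting $I$ by $\log d$ toward the mean shows that $\int_If=o(1)\int_{I'}f$. In both cases,
$$\int_{I'}f^2\ge c_\eta\int_If-o(1)\int_{I'}f.$$
Integrating against the restriction of $\lambda$ and using (16), we get
$$\int_{I'}\tilde A\ge(c_\eta-o(1))\int_{I'}\tilde B.$$

Let $D=\{y\in I:\tilde A\ge t\tilde B\}$. Since $\tilde A\le\tilde B$, the last display and (16) imply
$$\int_D\tilde B\ge(c_\eta-t-o(1))\int_{I'}\tilde B.$$
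Every density $f$ as above satisfies $f(y)\le C\int_{y-1}^{y+1}f$, so $\sup_I\tilde B\le C\int_{I'}\tilde B$. Hence $\mathcal V(D)\ge c>0$, uniformly over windows. Summing over the windows proves (i). ∎

### Proof of Theorem 2

Write $g(y)=h(y\mid y)$. Without features, (3) gives
$$\sigma_{n+1}\ge\frac{a\,h(Y',Y')}{(M+1)\,E_nF(Y')}.$$
The ratio $E_nF(Y')/h(Y')$ has mean $M$. So whp
$$\sigma_{n+1}\ge g(Y')/n^3.\tag{17}$$

If all $n+1$ observations came from (2), the tower property would give $\mathbb E[\sigma_i\mid Y_i,Y_j]=p(Y_i\mid Y_i,Y_j)$. Since $F\ge ah$, the law of $(Y_{1:n},Y')$ has density at most $M/a$ with respect to that law. Markov's inequality and a union bound show that, outside probability $M/(an^2)$,
$$\sigma_i\le n^4\,p(Y_i\mid Y_i,Y_j)\qquad\text{for all distinct }i,j\le n.\tag{18}$$

Expand the predictive density over the partitions of three points, and use $h(y)^2\le h(y,y)$. This gives
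$$\frac{p(y\mid y,y')}{g(y)}\le(1+a)\max\Big\{\frac{h(y'\mid y,y)}{h(y'\mid y)},\ \frac{h(y')}{h(y'\mid y)},\ \frac{h(y)^2}{h(y,y)}\Big\}.\tag{19}$$
Whp a given index $i$ shares its true block with another index $j$. Conditional on the partition, each ratio in (19), evaluated at $(Y_i,Y_j)$, is a product of $d$ i.i.d. factors with mean at most one.

None of these factors is almost surely one. To see this, choose $y_0$ for which $W=q(y_0;\vartheta)$ is not constant. At $(y_0,y_0)$ the first factor equals $\mathbb EW^3\,\mathbb EW/(\mathbb EW^2)^2>1$. The other two equal $(\mathbb EW)^2/\mathbb EW^2<1$. By continuity and positivity, these inequalities hold with positive probability.

The square root of each factor therefore has mean less than one. So for some $c_0>0$, the right side of (19) is at most $e^{-c_0d}$ whp.

In one coordinate $h\le g\le\sup q$, so $\log g$ is integrable. Both $Y_i$ and $Y'$ have law $h$, and the law of large numbers gives $g(Y_i)/g(Y')=e^{o_P(d)}$. Combining this with (17)–(19),
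$$\sigma_i/\sigma_{n+1}\le n^7e^{-c_0d+o_P(d)}.$$
This tends to zero for $c=c_0/8$. By symmetry in $i$, $\mathbb E\,r(Y')\to1$.

It follows that the $h$-probability of $C_\alpha^{\rm CNB}$ tends to one. For every $\eta>0$, so does that of $\{h\le e^{-d(\mathsf H-\eta)}\}$. Whp their intersection has volume at least $\frac12e^{d(\mathsf H-\eta)}$. ∎

### Proof of Proposition 3

Deleted scores are ordered by leave-one-out marginal likelihoods; see Hoff (2023) and Lemma D.1 of Ashouritaklimi et al. (2026). With $Z_{-i}=Z_{1:n}\setminus Z_i$, cancelling the common numerator $p(Z_{1:n},z)$ gives
$$\sigma_i^{\rm del}\le\sigma_{n+1}^{\rm del}\iff p(Z_{-i},Z_i,x)\le p(Z_{-i},X_i,z)\iff s_i\le p_i(y).\tag{20}$$
Here $p_i$ is the conditional density of $Y_{n+1}$ given $(Z_{-i},X_i,x)$. The number $s_i$ is the conditional density of $Y_i$ given the same variables, evaluated at $Y_i$. This comparison has the form used in the jackknife+ (Barber et al., 2021).

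*Part (i).* We first construct an estimator $\hat f$ from $(Z_{-i},x)$ with $\mathbb E\|\hat f-f_*(\cdot\mid x)\|_1\to0$.

Call two features *aligned* if the absolute cosine of their angle exceeds $d^{-1/4}$. By (4), a pair from one block is aligned whp, and a pair from different blocks is whp not aligned. The first index in the test point's block is $O_P(1)$. It therefore coincides whp with the first index $j$ aligned with $x$. The indices aligned with $X_j$ differ from that block in $o_P(n)$ places, while the block has size of order $n$.

Choose a Gaussian that nearly minimizes the largest discrepancy, over halfspaces, from the empirical law of these points. This is a minimum distance estimator in the sense of Donoho & Liu (1988). Halfspaces have VC dimension $d+2=o(n)$, so its halfspace distance from $K_*$ is $o_P(1)$.

Standardize $K_*$ to $\mathcal N(0,I)$ by a map that sends features to features. Then $|\hat\mu|+\|\hat\Sigma-I\|_{\rm op}=o_P(1)$. The fitted intercept and the norm of the fitted slope tend to zero, and the fitted residual variance tends to one. The estimator built from the true first index is independent of $x$ given $\theta^*_{1:n+1}$. Its fitted mean at $x$ is thus $o_P(1)$, which gives the required $\hat f$.

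Since $p_i$ is the conditional mean of $f_*(\cdot\mid x)$, Jensen's inequality gives
$$\mathbb E\|p_i-f_*\|_1\le2\,\mathbb E\|\hat f-f_*\|_1\to0.$$
Exchanging $i$ and $n+1$ gives $\mathbb E|s_i/f_{\theta_i^*}(Y_i\mid X_i)-1|\to0$. So the empirical distribution of the $s_i$ tends to $G$.

For $\eta>0$, consider the set of $y$ at which more than $\eta n$ indices have $|p_i(y)-f_*(y\mid x)|>\eta$. Its length is at most $\eta^{-2}n^{-1}\sum_i\|p_i-f_*\|_1=o_P(1)$. Let $\eta\to0$ slowly. By (20), the deleted rank equals $G(f_*(y\mid x))+o(1)$ outside a set of length $o_P(1)$. Conclude as in Theorem 1(ii).

*Part (ii).* Let $\mathsf H_l$ be the conditional entropy of one coordinate given $l$ further draws with the same $\vartheta$. An infinite sequence of such draws determines $q(\cdot;\vartheta)$. By martingale convergence and lower semicontinuity of relative entropy, $\mathsf H_l\downarrow\mathsf H_*$. Fix $\eta>0$, and choose $l$ with $\mathsf H_l<\mathsf H_*+\eta$.

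Let $\hat f$ be the average of $h(\cdot\mid Y_T)$ over the $l$-subsets $T$ of the first $\min(n-1,d)$ indices other than $i$. Whp one such subset lies in the block of $i$. The law of large numbers then gives
$$\hat f(Y_i)\ge d^{-l}e^{-d(\mathsf H_l+o_P(1))}.$$
Also $\mathbb E[\hat f(Y_i)/s_i]=1$. Hence all but $o_P(n)$ indices have $s_i\ge t:=e^{-d(\mathsf H_*+\eta)}$.

By (20), whp every $y\in C_\alpha^{\rm del}$ satisfies $n^{-1}\sum_ip_i(y)\ge\alpha t/2$. The left side is a probability density, so $\mathcal V(C_\alpha^{\rm del})\le2/(\alpha t)$. Since $\eta$ is arbitrary, the claim follows. ∎
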